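# LIMIT LAWS FOR THE TIME AVERAGES OF INHOMOGENEOUS MARKOV CHAINS ON A COUNTABLE SPACE

Claude

*Autonomous unpublished manuscript*

We consider a time-inhomogeneous Markov chain on a countable space whose distribution converges, and whose holding probability at each state of positive limiting mass stays away from zero. The occupation frequencies of a set of such states are shown to converge in law if and only if the transition probabilities between them, from time $n$ to time $tn$, converge for every $t>1$. We find all possible limit laws of the empirical measure. For a convergent annealing algorithm with monotone cooling, the criterion becomes an explicit condition on the cooling scheme.

time-inhomogeneous Markov chains * occupation times * stick-breaking measures * simulated annealing

## 1. Introduction

Let $E$ be countable, and let $X_0,X_1,\ldots$ be a Markov chain on $E$ with transition kernels $P_1,P_2,\ldots$. We write $\mu_n$ for the law of $X_n$, $\|\cdot\|$ for the variational distance, and $P_{k,l}:=P_{k+1}\cdots P_l$. We assume that

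$$\|\mu_n-\pi\|\to0 \tag{1.1}$$

for some probability measure $\pi$, and that the chain is aperiodic in the sense that

$$\liminf_{n}P_n(x,x)>0\quad\text{for each }x\in E_+:=\{\pi>0\}. \tag{1.2}$$

A classical sufficient condition for (1.1) is

$$\sum_n\|\pi_{n+1}-\pi_n\|<\infty,\qquad \prod_{n\ge m}c(P_n)=0\ \text{ for all }m, \tag{1.3}$$

where $\pi_n$ is invariant for $P_n$ and $c$ is Dobrushin's contraction coefficient. Gantert (1990) showed, by an example of Künsch, that (1.3) does not force the empirical measures

$$L_n:=\frac1n\sum_{i=1}^n\delta_{X_i} \tag{1.4}$$

to converge in probability. We ask what can take the place of the law of large numbers: when does $L_n$ converge in law, and which limits are possible?

Convergence is known for kernels of special form. Dietz and Sethuraman (2007) proved it for $P_n=I+G/n$ on a finite space, where $G$ is a generator; in Künsch's example the limit is a Beta law. See also Engländer and Volkov (2018). Bouguet and Cloez (2018) allow an error $o(1/n)$ in the kernels. Dietz, Lippitt and Sethuraman (2023) treat bounded generators on a countable space, and identify the limits as *Markovian stick-breaking measures*. These are sufficient conditions. Our aim is a converse, in the spirit of those of Darling and Kac (1957) and Lamperti (1958) for homogeneous processes.

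Under (1.1) and (1.2), we show for any $F\subseteq E_+$ that $(L_n(x))_{x\in F}$ converges in law if and only if

$$\lim_{n\to\infty}P_{n,[tn]}(x,y)\ \text{ exists for all }x,y\in F\text{ and all }t>1. \tag{1.5}$$

In particular, convergence of the frequencies in pairs implies their joint convergence. Sufficiency is an easy computation of moments. The main work is to prove that the limit law of $(L_n(x),L_n(y))$ alone determines the asymptotics of $P_{n,[tn]}(x,y)$.

To describe the limits, take a partition of $E_+$ and a stochastic transition function $(p_\tau)_{\tau>0}$ on its set of blocks. Suppose that $p$ preserves the weights $\pi(B)$ and is standard, i.e., $p_\tau(B,B)\to1$ as $\tau\to0$. Let $(\xi_\tau)_{\tau\in\mathbb R}$ be a measurable version of the corresponding stationary chain, and set

$$Y:=\int_0^\infty e^{-\tau}\,\pi(\,\cdot\mid\xi_{-\tau})\,d\tau . \tag{1.6}$$

The limit laws of $L_n$ under (1.1) and (1.2) are exactly the laws of these random measures, and each comes from only one partition and one $p$. Singleton blocks and a bounded generator give the stick-breaking measures. If $E_+$ is infinite, $p$ may also have instantaneous states, and this gives further laws.

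In Section 3 we consider the annealing algorithm with a nondecreasing cooling scheme $\beta(n)\to\infty$ for which the algorithm converges. There $L_n$ has a limit law if and only if

$$\lim_{n\to\infty}n\,e^{-h\beta(n)}\ \text{ exists in }[0,\infty] \tag{1.7}$$

for every height $h$ of an energy barrier between two global minima. Limit theorems for occupation times of annealing processes in continuous time are due to Miclo (1998); our point is the necessity of (1.7), with no regularity of the scheme beyond monotonicity.

## 2. Scaling limits of time-inhomogeneous Markov chains

Conditions (1.1) and (1.2) are in force throughout, except in Example 2. We begin with a compactness argument. The use of martingales for such purposes goes back to Blackwell (1945).

**Lemma 1.** *For $x\in E_+$ there are $C$ and $n_0$ with the following property. If $n_0\le a\le b$ and $(g_k(X_k))_{a\le k\le b}$ is a bounded martingale or backward martingale, then*

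$$|g_b(x)-g_a(x)|^2\le C\,\big|\mathbb E\,g_b(X_b)^2-\mathbb E\,g_a(X_a)^2\big|.$$

**Proof.** Choose a finite set $A$, $\delta>0$ and $n_0$ such that $\mathbb P[X_k=X_{k+1}=x]\ge\delta$ and $\mathbb P[X_a\in A,\,X_k=x]\ge\delta$ for $k\ge a\ge n_0$. Write the absolute difference of the second moments as $\delta\varepsilon^2$. It bounds $\mathbb E(g_k(X_k)-g_l(X_l))^2$ for all $k,l\in[a,b]$. Hence $|g_{k+1}(x)-g_k(x)|\le\varepsilon$, and each $g_k(x)$ is within $\varepsilon$ of $g_a(A)$. So every point between $g_a(x)$ and $g_b(x)$ is within $2\varepsilon$ of $g_a(A)$, and $|g_b(x)-g_a(x)|\le4|A|\varepsilon$. □

The stochastic matrices on $E_+$ which preserve $\pi$ have their $x$th row bounded by $\pi/\pi(x)$. Under entrywise convergence they therefore form a compact set on which multiplication is continuous.

**Lemma 2.** *Every sequence $n\to\infty$ has a subsequence for which there are a set $D\subseteq(0,\infty)$ with countable complement and $\pi$-preserving stochastic matrices $T(s,t)$ on $E_+$, for $s<t$ in $D$, such that*

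$$\|P_{k,l}(x,\cdot)-T(s,t)(x,\cdot)\|\to0\quad\text{whenever }x\in E_+,\ k/n\to s,\ l/n\to t. \tag{2.1}$$

*The function $T$ is continuous on its domain, and $T(s,t)T(t,u)=T(s,u)$. For each $t\in D$ there is a partition of $E_+$ into blocks $B_t(x)\ni x$ such that, with $\Pi_t(x,\cdot):=\pi(\,\cdot\mid B_t(x))$,*

$$\lim_{s\uparrow t}T(s,t)=\lim_{u\downarrow t}T(t,u)=\Pi_t,\qquad T(s,t)=\Pi_sT(s,t)\Pi_t. \tag{2.2}$$

**Proof.** For rational $r>0$ and $z\in E_+$ let $g_k(x):=\mathbb P[X_{[nr]}=z\mid X_k=x]$. Then $g_k(X_k)$ is a martingale up to time $[nr]$ and a backward martingale afterwards. Thus $t\mapsto\mathbb E\,g_{[nt]}(X_{[nt]})^2$ is monotone on either side of $r$. By Helly's theorem we may assume that these countably many functions converge pointwise, and also that $g_{[nt]}(x)$ converges for rational $t$ and $x\in E_+$. Let $D$ consist of the irrational points at which all the limit functions are continuous.

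By Lemma 1 and comparison with a nearby rational time, $g_k(x)$ converges as $k/n\to t\in D$, to a limit which does not depend on the choice of $k$. Hence, for $s<r<t$, both $P_{k,[nr]}(x,z)$ and, by Bayes' formula, $P_{[nr],l}(z,y)$ converge. The bound $P_{k,l}(x,\cdot)\le\mu_l/\mu_k(x)$ lets us pass to the limit in sums over states. This gives (2.1), the invariance of $\pi$ and the product rule. Continuity follows because $k$ and $l$ in (2.1) are arbitrary.

Let $\Pi^-$ and $\Pi^+$ be any limit points of $T(s,t)$ as $s\uparrow t$ and of $T(t,u)$ as $u\downarrow t$. Continuity and the product rule give $T(s,t)\Pi^\pm=T(s,t)$ and $\Pi^\pm T(t,u)=T(t,u)$. Hence $\Pi^-=\Pi^-\Pi^+=\Pi^+$, so both limits exist and equal the same idempotent. An idempotent stochastic matrix with a strictly positive invariant law has the stated form. □

We call $T$ a *scaling limit*. For $r>0$, the dilate $T(rs,rt)$ is again a scaling limit, along $[rn]$. If $f$ has finite support in $E_+$, dominated convergence gives Kac's moment formula

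$$\mathbb E\Big(\frac1n\sum_{i\le nt}f(X_i)\Big)^k\to k!\int_{0<s_1<\cdots<s_k<t}\pi f\,T(s_1,s_2)f\cdots T(s_{k-1},s_k)f\;ds \tag{2.3}$$

along the subsequence, with $f$ acting by multiplication. If $L_nf$ converges in law to $Yf$, the limit also equals $t^k\,\mathbb E(Yf)^k$.

**Proposition.** *Let $x,y\in E_+$, possibly equal, and suppose that $(L_n(x),L_n(y))$ converges in law to $(Y(x),Y(y))$. There is a continuous function $\varphi_{xy}$ on $(0,1)$, depending only on the limit law, such that $T(s,t)(x,y)=\varphi_{xy}(s/t)$ for every scaling limit and all $s<t$ in $D$.*

**Proof.** Call a quantity *determined* if it is the same for all scaling limits of all chains with the given limit law. For instance, $\pi(x)=\mathbb EY(x)$ is determined. For functions which are continuous on $D$, it suffices to check agreement almost everywhere.

We only have to show that $T(s,t)(x,y)$ is determined. Comparison with the dilates then shows that it is a function of $s/t$. This function is continuous, since for $v_i\to v$ there is a $t\in D$ with $vt$ and all $v_it$ in $D$.

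For scalar kernels $K(s,t)$, taken to be zero for $s\ge t$, we write

$$(gK)(t)=\int_0^tg(s)K(s,t)\,ds,\qquad (Kg)(s)=\int_s^\infty K(s,t)g(t)\,dt,$$

and we multiply kernels accordingly. By the Weierstrass theorem, a kernel which is bounded in $s$ for each $t$ is determined if $gK$ is determined for all monomials $g$.

*Step 1: the diagonal.* Let $K(s,t)=T(s,t)(x,x)$. By (2.3),

$$\pi(x)\,(1K^k)(t)=\mathbb E\,Y(x)^{k+1}\,t^k/k!\qquad(k\ge0).$$

These moments are positive, so the action of $K$ on monomials is determined. This settles the case $x=y$. By (2.2), the number

$$b_x:=\pi(B_t(x))=\pi(x)/\varphi_{xx}(1-)$$

is determined and independent of $t$, and

$$T(s,t)(x,B_t(x))=\phi_x(s/t),\quad\text{where }\phi_x:=b_x\varphi_{xx}/\pi(x),\quad\phi_x(1-)=1. \tag{2.4}$$

*Step 2: an identity for two states.* Call the two distinct states $1$ and $2$. For $i,j\in\{1,2\}$ put

$$K_{ij}(s,t):=T(s,t)(i,B_t(j))=T(s,t)(i,j)\,b_j/\pi(j).$$

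We know that $K_{11}$ and $K_{22}$ are determined. Define

$$R_1:=K_{11}-K_{21},\qquad R_2:=K_{22}-K_{12},\qquad M_i:=K_{i1}R_2+K_{i2}R_1,$$

and note that

$$\Delta:=M_1-M_2=R_1R_2-R_2R_1 .$$

Let $\rho_1(t),\rho_2(t)$ be the entire power series in $\lambda_1,\lambda_2$ which solve

$$\rho_j=b_j+\lambda_1\rho_1K_{1j}+\lambda_2\rho_2K_{2j}\qquad(j=1,2), \tag{2.5}$$

and let $\gamma:=\lambda_1\rho_1+\lambda_2\rho_2$. If $f(j)=\lambda_jb_j/\pi(j)$ for $j=1,2$ and $f=0$ elsewhere, then (2.3) gives $1+\int_0^t\gamma=\mathbb E\,e^{tYf}$. So $\gamma$ is determined.

Equations (2.5) can be written as

$$\rho_1=b_1+\gamma K_{11}-\lambda_2\rho_2R_1,\qquad\rho_2=b_2+\gamma K_{22}-\lambda_1\rho_1R_2 .$$

Multiply by $\lambda_1$ and $\lambda_2$ and add. Every term other than $\lambda_1\lambda_2(\rho_1R_2+\rho_2R_1)$ is determined, so this one is too. Inserting (2.5), we see that

$$\rho_1R_2+\rho_2R_1=1(b_1R_2+b_2R_1)+\lambda_1\rho_1M_1+\lambda_2\rho_2M_2 \tag{2.6}$$

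is determined. The first term on the right is given by (2.3) with $k=2$:

$$\big(1(b_1R_2+b_2R_1)\big)(t)=\sigma t,\qquad\sigma:=b_1b_2\,\mathbb E\Big(\frac{Y(1)}{\pi(1)}-\frac{Y(2)}{\pi(2)}\Big)^2. \tag{2.7}$$

For $\lambda_2=0$, the coefficient of $\lambda_1^k$ in $\rho_1$ is a determined positive multiple of $t^k$, by Step 1. So (2.6) shows that $M_1$ is determined, and likewise $M_2$. Comparison with the dilates gives

$$M_i(s,t)=t\,m_i(s/t)$$

with bounded continuous $m_i$. Subtracting $\gamma M_1$ from (2.6), we find that $\rho_2\Delta$ is determined. For $\lambda_2=0$ we have $\rho_2=b_2+\lambda_1\rho_1K_{12}$. Hence

$$K_{12}\Delta\ \text{ is determined.} \tag{2.8}$$

It remains to deduce that $K_{12}$ is determined.

*Step 3: the cases $\Delta\neq0$ and $\sigma=0$.* Suppose $\Delta\ne0$. Let $g$ be the difference of the functions $K_{12}(s,\cdot)$ for two scaling limits. It is bounded and vanishes near $0$, and $g\Delta=0$ by (2.8). For $\operatorname{Re}z>1$,

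$$0=\int_0^\infty(g\Delta)(t)\,t^{-z-2}dt=\int_0^\infty g(u)u^{-z}du\cdot\int_0^1(m_1-m_2)(v)\,v^{z-1}dv .$$

Both factors are analytic, and the second is not identically zero. So $g=0$, by uniqueness of Mellin transforms.

Suppose $\sigma=0$, and let $f=1_{\{1\}}/\pi(1)-1_{\{2\}}/\pi(2)$. Then $n^{-1}\sum_{i\le nu}f(X_i)\to0$ in probability. Taking expectations on the event $\{X_{[nt]}=2\}$, for $u<t\in D$, gives $\int_0^uR_2(s,t)\,ds=0$. So $K_{12}=K_{22}$.

*Step 4: the case $\Delta=0$, $\sigma>0$.* We first show that

$$R_j(s,t)\to1\quad\text{uniformly as }s/t\to1. \tag{2.9}$$

Let $s/t$ be so close to $1$ that $\phi_1(s/t),\phi_2(s/t)>\frac12$. If $B_s(1)=B_s(2)$, then one row of $T(s,t)$ gives mass more than $\frac12$ to each of $B_t(1)$ and $B_t(2)$, so these coincide. Conversely, let $B_t(1)=B_t(2)=B$. Then $b_1=b_2=\pi(B)$, and $B_s(1)\ne B_s(2)$ would give $\pi(B)\ge b_1\phi_1(s/t)+b_2\phi_2(s/t)>\pi(B)$. Thus the two blocks coincide for all $t$ or for none. In the first case $R_1=R_2=0$, contrary to $\sigma>0$. So $K_{12}\le1-K_{11}$ and $K_{21}\le1-K_{22}$, and (2.9) follows from (2.4).

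Next we construct a common eigenfunction of $R_1$ and $R_2$. For $a\ge0$, let $\mathscr B_a$ be the Banach space of functions on $(a,\infty)$ with finite norm $\operatorname{ess\,sup}e^{(s-a)/2}|\psi(s)|$, and let $J\psi(s):=\int_s^\infty\psi$. The null space of $I-J$ on $\mathscr B_a$ is spanned by $e^{-s}$. This operator is onto, since $\psi(s)=f(s)-\int_a^se^{u-s}f(u)\,du$ solves $\psi-J\psi=f$. Up to an isometry it does not depend on $a$.

By (2.9), the norm of $R_j-J$ on $\mathscr B_a$ tends to $0$ as $a\to\infty$. The dimension of the null space of a surjective operator is stable under small perturbations. So for large $a$ the solutions of $R_1\psi=\psi$ in $\mathscr B_a$ form a line. Each extends uniquely to a solution in $\mathscr B_0$, by solving a Volterra equation with bounded kernel on $(0,a)$. Let $\psi$ span the solutions in $\mathscr B_0$. Since $R_2$ commutes with $R_1$, we have $R_2\psi=\theta\psi$ for some $\theta$. The restriction of $\psi$ to $(a,\infty)$ is not zero, so $|\theta-1|$ is at most the norm of $R_2-R_1$ on $\mathscr B_a$. Letting $a\to\infty$, we obtain

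$$R_1\psi=R_2\psi=\psi,\qquad\text{hence}\qquad M_1\psi=(K_{11}+K_{22})\psi-\psi .$$

Together with (2.7), this gives for the moments $\eta_k:=\int_0^\infty t^k\psi(t)\,dt$ the relations

$$\sigma\eta_1=(b_1+b_2)\eta_0,\qquad \eta_{k+2}\int_0^1v^km_1\,dv=\eta_{k+1}\int_0^1v^k(\phi_1+\phi_2)\,dv-\eta_k\quad(k\ge0). \tag{2.10}$$

We claim that $\int_0^1v^km_1\,dv>0$. With $w(t):=t^{-k-3}$, this integral equals $s^{k+1}(M_1w)(s)$. By the definition of $M_1$, it suffices to prove $R_1w>0$ and $R_2w>0$, and by symmetry we treat only the latter. Put

$$G(s,z):=\int_s^\infty T(s,t)(z,2)\,w(t)\,dt\qquad(s\in D,\ z\in E_+).$$

By Step 1, $G(s,2)=\kappa s^{-k-2}$ with $\kappa>0$. Choose $q>1$ such that all $s_i:=sq^i$ lie in $D$. Let $G_q(s,z)$ be the Riemann sum $\sum_{i\ge0}(q-1)s_iw(s_i)T(s,s_i)(z,2)$, with $T(s,s):=I$. By Step 1 again, $G_q(s_i,2)$ decreases in $i$. Decomposing the chain with kernels $T(s_i,s_{i+1})$ at its first visit to $2$, we get $G_q(s,z)\le G_q(s,2)$. As $q\downarrow1$, this gives $G(s,z)\le G(s,2)$. Since $T(s,t)(1,2)\to0$ as $t\downarrow s$, we conclude that for $u\in D$ slightly larger than $s$,

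$$G(s,1)=\int_s^uT(s,t)(1,2)w(t)\,dt+\sum_zT(s,u)(1,z)G(u,z)\le o(u-s)+\kappa u^{-k-2}<G(s,2).$$

So $R_2w>0$, and the claim is proved.

Thus (2.10) expresses every $\eta_k$ as a determined multiple of $\eta_0$. Since $\psi$ decays exponentially, it is characterized by its moments. Hence $\eta_0\ne0$, and with the normalization $\eta_0=1$ the function $\psi$ is determined. In particular the same $\psi$ serves for all dilates of $T$, that is,

$$r\int_s^\infty R_2(s,t)\,\psi(rt)\,dt=\psi(rs)\quad\text{for almost all }(r,s).$$

Let $g$ be the difference of the functions $R_2(s,\cdot)$ for two scaling limits. For almost every $s$ we have $\int g(t)\psi(rt)\,dt=0$ for almost all $r$. Integration against $r^{z-1}dr$ gives

$$\int_0^\infty g(t)t^{-z}dt\cdot\int_0^\infty\psi(v)v^{z-1}dv=0\qquad(\operatorname{Re}z>1).$$

As in Step 3, $g=0$. So $R_2$, and with it $K_{12}$, is determined. □

We can now prove the results announced in Section 1.

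**Theorem 1.** *Assume (1.1) and (1.2), and let $F\subseteq E_+$. Then $(L_n(x))_{x\in F}$ converges in law on $[0,1]^F$ if and only if (1.5) holds. In that case $\lim_nP_{n,[tn]}(x,y)$ depends only on $t$ and on the limit law of $(L_n(x),L_n(y))$.*

**Proof.** If (1.5) holds, all scaling limits agree on $F\times F$, by (2.1). So all joint moments converge, by (2.3).

Conversely, assume convergence in law, and fix $x,y\in F$ and $t>1$. We show that $P_{n,[tn]}(x,y)\to\varphi_{xy}(1/t)$. The only difficulty is that $1$ and $t$ need not lie in $D$. Take a subsequence along which $P_{n,[tn]}(x,y)$ has a limit $\ell$ and Lemma 2 applies. Choose $s'<1<s''<t'<t<t''$ with $s',s'',t',t''\in D$. Along a further subsequence,

$$P_{n,[ns'']}(x,\cdot)\to\nu,\qquad P_{[nt'],[nt]}(\cdot,y)\to g$$

pointwise. Here $\nu$ is a probability measure on $E_+$, $0\le g\le1$, $\pi g=\pi(y)$, and $\ell=\nu T(s'',t')g$.

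Consider the martingale $\mathbb P[X_{[ns'']}\in B_{s''}(x)\mid X_k]$. Its second moment tends to $b_x$ at $k=[ns'']$. At $k=[ns']$, and hence at $k=n$, it is asymptotically at least $b_x\phi_x(s'/s'')^2$. So Lemma 1 gives

$$\big(1-\nu(B_{s''}(x))\big)^2\le C\big(1-\phi_x(s'/s'')^2\big).$$

In the same way, the backward martingale $\mathbb P[X_{[nt']}\in B_{t'}(y)\mid X_k]$ gives

$$\big(1-\pi(g1_{B_{t'}(y)})/\pi(y)\big)^2\le C\big(1-\phi_y(t'/t'')^2\big).$$

Suppose both right sides are at most $\varepsilon^2$. Then (2.2) and the bound $T(s'',t')(x,\cdot)\le\pi/\pi(x)$ yield $|\ell-\varphi_{xy}(s''/t')|\le3\varepsilon/\pi(x)$. Now let $s',s''\to1$ and $t',t''\to t$. □

**Theorem 2.** *Assume (1.1) and (1.2). If $L_n$ converges in law, its limit has the form (1.6). Every law of this form is the limit for some chain satisfying (1.1)–(1.3), and it determines the partition and the transition function.*

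**Proof.** Since $\mathbb EL_n\to\pi$, the laws of $L_n$ are tight for the variational distance, and their convergence is equivalent to that of $(L_n(x))_{x\in E_+}$. Suppose they converge. By Theorem 1, the Proposition and Lemma 2,

$$\Phi_\tau:=\lim_nP_{n,[ne^\tau]}\qquad(\tau>0)$$

is a continuous semigroup of $\pi$-preserving stochastic matrices on $E_+$, and $T(s,t)=\Phi_{\log(t/s)}$. So $\Pi_t=\Phi_{0+}$, and the partition in (2.2) does not depend on $t$. Moreover

$$\Phi_\tau(x,\cdot)=\sum_{B'}p_\tau(B,B')\,\pi(\,\cdot\mid B')\qquad(x\in B) \tag{2.11}$$

for a standard transition function $p$. For the measure (1.6) we have $Yf=\int_0^1\pi(f\mid\xi_{\log s})\,ds$, whose moments are those in (2.3) with $t=1$. This identifies the limit.

Given a partition and $p$, define $\Phi_\tau$ by (2.11), with rows equal to $\pi$ outside $E_+$. Set

$$P_n(x,\cdot):=(1-\varepsilon_n)\Phi_{1/n}(x,\cdot)+\varepsilon_n\pi,\qquad\varepsilon_n:=1/((n+1)\log(n+1)).$$

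Then (1.1)–(1.3) hold and $P_{n,[ne^\tau]}\to\Phi_\tau$, so $L_n$ converges in law to (1.6). By the last assertion of Theorem 1 this law determines $\Phi$, hence the partition and $p$. □

If $E_+$ is infinite, we may take for $p$ Kolmogorov's chain with one instantaneous state (Chung, 1967, §II.20). By uniqueness, the resulting law is not the stick-breaking law of a bounded generator. Uniqueness may also be contrasted with the inverse problem for occupation times of a stationary finite chain over a fixed interval, which cannot distinguish the chain from its time reversal; see Pemmasani (2026).

Two examples show the limits of these results. The first shows that convergence of each single frequency is not enough.

**Example 1.** Let $E=\{1,2,3,4\}$, let $A$ be the matrix with all entries $\frac14$, and let $Z:=(1,-1,0,0)^{\mathsf T}(0,0,1,-1)$. Put $P_n:=I+(A-I+\varepsilon_nZ)/n$ with $\varepsilon_n:=\frac18\sin\log n$. Conditions (1.1)–(1.3) hold. Since $Z^2=AZ=ZA=0$,

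$$P_{k,l}=A+\frac kl\Big(I-A+Z\sum_{i=k+1}^l\frac{\varepsilon_i}{i-1}\Big).$$

The diagonal of $Z$ vanishes, so each $L_n(x)$ converges in law. But $P_{n,2n}(1,3)$ has no limit, so $L_n$ does not converge in law.

The second example shows that (1.2) cannot be omitted from Theorem 2, even under (1.3).

**Example 2.** Let $E$ consist of two symbols $\pm$ and the three cube roots of unity $\zeta$. Let $Q_\tau$ be the generator whose only jump rates are

$$Q_\tau(\pm,\zeta)=Q_\tau(\zeta,\pm)=1\pm\tfrac12\operatorname{Re}(\zeta e^{i\tau}).$$

Put $P_n:=I+Q_{\log n}/n$ for $n\ge4$, and $P_n:=I$ otherwise. These kernels are doubly stochastic with $c(P_n)\le1-1/(2n)$ for $n\ge4$, so (1.1)–(1.3) hold.

For a probability vector solving $\dot v=vQ_\tau$, set $a=v(+)+v(-)$, $d=v(+)-v(-)$ and $z=\sum_\zeta v(\zeta)\zeta e^{i\tau}$. These satisfy the autonomous system

$$\dot a=2-5a,\qquad\dot d=-3d+\operatorname{Re}z,\qquad\dot z=(i-2)z+\tfrac34d .$$

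The products $P_{k,l}$ are Euler approximations of the evolution of $v$, and a start at $\pm$ corresponds to $(a,d,z)=(1,\pm1,0)$. So (1.5) holds for $F=\{+,-\}$. The Laplace transform in $\tau$ of $\lim_nP_{n,[ne^\tau]}(+,+)$ is

$$\frac12\left[\frac{\lambda+2}{\lambda(\lambda+5)}+\frac{(\lambda+2)^2+1}{(\lambda+3)((\lambda+2)^2+1)-\frac34(\lambda+2)}\right],$$

which has five poles, counted with multiplicity.

Now let $\omega$ be a primitive cube root of unity. Put $X_n':=\omega^nX_n$ if $X_n$ is a root, and $X_n':=X_n$ otherwise. This Markov chain still satisfies (1.3), but not (1.2). The expected number of jumps of $X$ up to time $n$ is $O(\log n)$, so the three roots have asymptotically equal frequencies for $X'$. Hence its empirical measure converges in law to some $Y$ with $Y(\zeta)\le\frac13$.

Suppose $Y$ had the form (1.6). By Theorem 1, applied to $X$ and to the chain constructed in Theorem 2, the function $\Phi_\tau(+,+)$ would have the above transform. So there would be five blocks. But then $Y(\zeta)>\frac12$ with positive probability, a contradiction.

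## 3. Application to simulated annealing

Let $E=S^{\{1,\ldots,N\}}$ with $S$ finite. Let $U$ be an energy function with $\min U=0$, and let $\pi_\beta\propto e^{-\beta U}$. One sweep of the Gibbs sampler of Geman and Geman (1984) has the kernel $P_\beta=\Gamma_1\cdots\Gamma_N$, where $\Gamma_i$ resamples the $i$th coordinate from its conditional law under $\pi_\beta$. We consider the chain with kernels $P_{\beta(n)}$. Here $E_+$ is the set of global minima and $\pi$ is the uniform distribution on it. Condition (1.2) is automatic, since $P_\beta(x,x)\ge|S|^{-N}$ on $E_+$.

For $x\ne y$ in $E_+$, let $H(x,y)$ be the least possible maximum of $U$ along a path from $x$ to $y$ which changes one coordinate at a time. Let $h_1<\cdots<h_m$ be the values of $H$, and put $h_{m+1}:=\infty$. Let $A_j$ be the matrix on $E_+$ which averages over the classes of the relation "$x=y$ or $H(x,y)<h_j$". The matrices $A_1=I,A_2,\ldots,A_{m+1}$ are distinct.

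We use resolvents as test functions, an idea familiar from metastability (Landim, Marcondes and Seo, 2025). The matrix

$$W=W(u,\beta):=(I+u(I-P_\beta))^{-1}$$

is the kernel of a geometric number of sweeps with mean $u$. For $x\ne y$ in $E_+$,

$$W(x,y)\le Cu\,e^{-\beta H(x,y)},\qquad\|W(x,\cdot)-W(y,\cdot)\|^2\le Cu^{-1}e^{\beta H(x,y)}. \tag{3.1}$$

For the first bound, start from $\pi_\beta$ and note that $\pi_\beta(x)\ge1/|E|$. A passage from $x$ to $y$ requires an update which lands in $\{U\ge H(x,y)\}$, and the expected number of such updates is at most $Nu|E|e^{-\beta H(x,y)}$.

For the second, let $|f|\le1$, $v=v_{N+1}=Wf$ and $v_i=\Gamma_iv_{i+1}$. The $\Gamma_i$ are orthogonal projections in $L^2(\pi_\beta)$, so

$$\sum_i\|v_i-v_{i+1}\|_2^2=\|v\|_2^2-\|P_\beta v\|_2^2\le2\langle v,(I-P_\beta)v\rangle\le4/u .$$

Hence $|v(z)-v_i(z)|^2\le Ce^{\beta U(z)}/u$ for all $z$. Since $v_i$ does not depend on the $i$th coordinate, summation along an optimal path gives the bound.

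For $b>0$ and $j\le m$, the entries of $W(be^{h_j\beta},\beta)$ are bounded quotients of finite linear combinations of real exponentials in $\beta$. They are therefore eventually monotone, and have a limit $V_j(b)$, which preserves $\pi$. By (3.1), on $E_+$ the matrix $V_j(b)$ tends to $A_j$ as $b\to0$ and to $A_{j+1}$ as $b\to\infty$.

Letting $b\to0$ in the resolvent identity

$$aV_j(a)-bV_j(b)=(a-b)V_j(a)V_j(b)=(a-b)V_j(b)V_j(a)$$

shows that $V_j(a)=A_jV_j(a)A_j$ on $E_+$. For small $b$, $V_j(b)$ is invertible on the range of $A_j$. With $G_j:=(A_j-V_j(b)^{-1}A_j)/b$, the same identity gives

$$V_j(a)(A_j-aG_j)=A_j\qquad(a>0). \tag{3.2}$$

Here $G_j=A_jG_jA_j$, and $G_j\ne0$ because $A_{j+1}\ne A_j$. We set $G_{m+1}:=0$ and $\alpha_{m+1}:=0$.

**Theorem 3.** *Let $\beta(n)\to\infty$ be nondecreasing, and suppose that $\mu_n\to\pi$. Then $L_n$ converges in law if and only if $\alpha_j:=\lim_nne^{-h_j\beta(n)}$ exists in $[0,\infty]$ for $j=1,\ldots,m$. The limit is then given by (1.6) and (2.11) with $\Phi_\tau=A_j\exp(\tau\alpha_jG_j)$, where $j$ is the first index with $\alpha_j<\infty$.*

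**Proof.** Fix $j\le m$ and $b>0$. Let $W_i:=W(be^{h_j\beta(i)},\beta(i))$ and $V:=V_j(b)$. Then

$$P_{\beta(i)}W_i=W_i+b^{-1}e^{-h_j\beta(i)}(W_i-I),$$

and the increments of $W_i$ are absolutely summable, by monotonicity. Summing the increments of $P_{k,i}W_i$ gives, as $k\to\infty$ and uniformly in $l'\ge l\ge k$,

$$(P_{k,l'}-P_{k,l})V=b^{-1}\sum_{i=l+1}^{l'}e^{-h_j\beta(i)}\big(P_{k,i-1}(V-I)+o(1)\big)+o(1). \tag{3.3}$$

Take a scaling limit $T$. By Helly's theorem we may assume that $ne^{-h_j\beta([ns])}\to a_j(s)\in[0,\infty]$ for all $s>0$ and $j\le m$, where $a_j$ is nonincreasing. Put $a_{m+1}:=0$. Let $s<t$ lie in $D$, and take $k=[ns]$ and $l'=[nt]$.

If $a_j(t)=\infty$, choose $l$ with $l/n\to t$ so slowly that the sum of the weights in (3.3) tends to infinity. Dividing by this sum gives $T(s,t)(V-I)=0$. As $b\to\infty$, we get $T(s,t)=T(s,t)A_{j+1}$.

If $a_j(s)<\infty$, take $l=k$ and $b=1$. Pass to the limit in (3.3) and multiply by $A_j-G_j$. By (3.2),

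$$T(s,t)A_j=A_j+\int_s^ta_j(u)\,T(s,u)A_jG_j\,du .$$

Let $j(s)$ be the first index with $a_j(s)<\infty$; it is nonincreasing in $s$. The two cases together show that

$$T(s,t)=A_j\exp\Big(G_j\int_s^ta_j(u)\,du\Big)\qquad\text{if }j(s)=j(t)=j. \tag{3.4}$$

If all $\alpha_j$ exist, then $a_j(s)=\alpha_j/s$. By (3.4) all scaling limits coincide and have the stated form, and (2.3) gives convergence in law.

Conversely, suppose that $L_n$ converges in law, so that $T(s,t)=\Phi_{\log(t/s)}$. Letting $t\downarrow s$ in (3.4) gives $A_j=\Phi_{0+}$ on every interval where $j(\cdot)$ is constant. So $j(s)$ has a single value $j$, independent of $s$ and of the subsequence. In particular $a_i(1)=\infty$ for $i<j$.

If $j\le m$, differentiation of (3.4) gives $s\,a_j(s)G_j=\Phi'_{0+}$ outside a countable set. Since $G_j\ne0$ and $a_j$ is monotone, $a_j(1)$ is a finite number independent of the subsequence. Finally $a_i(1)=0$ for $i>j$, because $\beta(n)\to\infty$. So all the limits $\alpha_i$ exist. □

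Theorem 3 also holds for the Metropolis dynamics on a finite set, with an irreducible symmetric proposal matrix having positive diagonal. Paths are then taken in the graph of the proposal, and the second bound in (3.1) follows directly from the Dirichlet form. The rest of the proof is unchanged.
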